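\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[left=3.2cm,top=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{The Approximability of Equilibria in Atomic Splittable Congestion Games with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how well Nash equilibria of atomic splittable congestion games can be approximated when the strategy spaces are not polymatroids. A profile is an $\alpha$-approximate equilibrium if no player can lower her cost by more than a factor $\alpha$. For multi-commodity network games with player-independent polynomial costs of degree $p$ and non-negative coefficients, we show that the threshold is $\Theta(p/\log p)$ as $p\to\infty$. A Wardrop flow achieves the factor $(1+o(1))p/\ln p$, and achieving a sufficiently small constant multiple of this factor is PPAD-hard, even in acyclic networks with two paths per player.

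We further classify the pairs of a set system (an antichain, of which every player receives a copy) and a class of smooth convex costs (closed under scaling and adding constants). If the set system is not the base family of a matroid and the cost class has unbounded nonatomic price of anarchy, then every constant factor is PPAD-hard. In all other cases some constant factor is achievable, up to an additive error $\epsilon$, in pseudo-polynomial time, either by a Wardrop flow or by the polymatroid algorithm of Harks and Timmermans.
\end{abstract}

\section{Introduction}
Atomic splittable congestion games describe large users, such as freight carriers or network operators, who share congestible resources. Every player divides a demand among her allowable subsets of the resources and minimizes the total cost of her own load. If the resource costs are non-decreasing and convex, a pure Nash equilibrium exists~\cite{Rosen}. Harks and Timmermans~\cite{HT18} asked for efficient algorithms that compute such equilibria approximately. They gave a pseudo-polynomial one for arbitrary smooth convex costs, provided that the strategy spaces are polymatroids.

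Most applications, including routing in networks, lack this structure. It is then natural to ask what stability guarantee can still be computed. There is one obvious candidate. We may ignore that a player influences the prices she pays and compute a \emph{Wardrop flow}, which is a convex optimization problem. This discards exactly the feature that distinguishes atomic from nonatomic players, so one might expect much better algorithms. We show that for network games with polynomial costs of large degree, no efficient algorithm improves its worst-case guarantee by more than a constant factor, unless PPAD is tractable.

\subsection{Related Work}
For player-independent affine costs, equilibria minimize a convex potential (Cominetti et al.~\cite{CCS}). Harks~\cite{H26a} characterized the cost classes whose marginal cost operator is monotone. They include the polynomials of degree at most three with non-negative coefficients. He also points out that the computational picture for nonlinear polynomials is incomplete.

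Other positive results restrict the strategy spaces. Harks and Timmermans~\cite{HT22} computed exact equilibria of singleton games with player-specific affine costs in polynomial time, and Harks~\cite{H26b} recently extended this to polymatroids. For convex costs, Bhaskar and Lolakapuri~\cite{BL} treated parallel links with few players or few links. The algorithm of~\cite{HT18} handles all polymatroids by cutting demands into small packets and applying the method of Harks, Klimm and Peis~\cite{HKP}.

The closest hardness result is due to Klimm and Warode~\cite{KW}, who proved PPAD-completeness for network games with \emph{player-specific} affine costs. For the related model of network Cournot competition, Hajiaghayi and Mahdavi~\cite{HM} proved PPAD-hardness of additive approximation with a fixed concave polynomial price function and quadratic production costs. Both results concern small additive errors. We are not aware of a lower bound on the multiplicative factor achievable in splittable games with player-independent costs.

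Multiplicative approximation is the standard notion for \emph{unsplittable} congestion games. Caragiannis et al.~\cite{CFGS} gave algorithms for polynomial costs, and Skopalik and V\"ocking~\cite{SV} proved PLS-hardness of every constant factor for general costs. Like~\cite{SV}, we force decisions by separating cost scales. We reduce from the \textsc{Pure-Circuit} problem of Deligkas et al.~\cite{DFHM}.

\subsection{Our Results}
Let $\gamma(\cC)$ be the nonatomic price of anarchy of a cost class $\cC$. We first observe that a Wardrop flow is a $\gamma(\cC)$-approximate equilibrium of the atomic game (Theorem~\ref{thm:wardrop}). This is a short adaptation of arguments of Roughgarden~\cite{Rough} and Correa et al.~\cite{CSS}. Our main contribution is a reduction (Theorem~\ref{thm:main}) with the following consequences. Polynomials always have non-negative coefficients.

\begin{itemize}
\item \emph{Networks} (Theorem~\ref{thm:network}). For multi-commodity network games with player-independent polynomial costs of large degree $p$, the threshold between polynomial time and PPAD-hardness is $\Theta(p/\log p)$.
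\item \emph{Classification} (Theorem~\ref{thm:class}). Take any antichain that is not the base family of a matroid, and any class $\cC$ of smooth convex costs that is closed under scaling and adding constants and has $\gamma(\cC)=\infty$. Then every constant factor is PPAD-hard, with player-independent costs. The remaining cases are covered by Wardrop flows and by~\cite{HT18}.
\item \emph{Polynomials on any non-matroid} (Corollary~\ref{cor:poly}). For every such antichain, a factor $\Omega(p/\log^2p)$ is PPAD-hard. If the costs may include player-specific additive constants, the threshold is again $\Theta(p/\log p)$.
\end{itemize}
All numbers in our hard instances come from a finite list, so the lower bounds also apply to pseudo-polynomial algorithms. We have not optimized the constants. They are large, and the lower bounds say nothing about small degrees such as $p=4$.

The difficulty lies in closing the cycles of a circuit. Consider a player who has little influence on prices. She can be forced to leave a resource only if her alternative is about $\alpha$ times cheaper. A signal passed on by such players therefore moves to ever cheaper resources and cannot return. Now consider a player who carries almost all the load of a resource with a steep cost function. She sheds most of her cost by moving a tiny part of her demand, so she can be forced to move it even to \emph{more expensive} resources. We arrange such players in layers. Many of them share each destination, so that no single deviation makes it expensive. The failure of the matroid exchange axiom is used twice: to duplicate load, and to invert the signal.

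\section{Preliminaries}

\paragraph{Set systems.}
A \emph{clutter} $\cS$ on a finite ground set $F$ is a non-empty family of subsets of $F$, none of which contains another. We call $\cS$ a \emph{matroid} if it is the base family of a matroid, that is, if for all $X,Y\in\cS$ and $a\in X\setminus Y$ there is $b\in Y\setminus X$ with $X-a+b\in\cS$. The smallest non-matroid is $\cS_0:=\{\{a\},\{b,b'\}\}$.

\paragraph{Atomic splittable congestion games.}
A game has a player set $N$ and a set $E$ of $m$ resources. Player $i$ has a rational demand $d_i>0$, which she distributes over a non-empty family $\cS_i\subseteq 2^E$. Her strategy space is
\[ \cP_i:=d_i\cdot\operatorname{conv}\{\chi_Z\mid Z\in\cS_i\}. \]
In a profile $x$, the load of resource $e$ is $x_e:=\sum_i x_{i,e}$, and the cost of player $i$ is
\[ \pi_i(x):=\sum_{e\in E}\bigl(c_e(x_e)+\tau_{i,e}\bigr)\,x_{i,e}. \]
The rational constants $\tau_{i,e}\ge0$ are called \emph{offsets}. The game has \emph{common costs} if all offsets are zero. The \emph{price} of a set $Z$ for player $i$ is $\sum_{e\in Z}(c_e(x_e)+\tau_{i,e})$.

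In an \emph{$\cS$-game}, each $\cS_i$ is the image of $\cS$ under a player-specific injection $F\to E$. In a \emph{network game}, $E$ is the arc set of a digraph and $\cS_i$ is the set of paths from the source of player $i$ to her sink.

\begin{definition}[Approximate equilibrium]
Let $\alpha\ge1$ and $\epsilon\ge0$. A profile $x$ is an $(\alpha,\epsilon)$-equilibrium if $\pi_i(x)\le\alpha\,\pi_i(y_i,x_{-i})+\epsilon$ for all $i\in N$ and $y_i\in\cP_i$.
\end{definition}

The case $\alpha=1$ is the notion of~\cite{HT18}. The case $\epsilon=0$ gives the $\alpha$-approximate equilibria.

\paragraph{Cost classes.}
Cost functions $c:\R_{\ge0}\to\R_{\ge0}$ are non-decreasing, convex and differentiable with a locally Lipschitz derivative. A \emph{cost class} $\cC$ is a non-empty set of such functions that contains, together with $c$, all functions $z\mapsto a_1c(a_2z)+a_0$ with rational $a_0,a_1\ge0$ and $a_2>0$. Algorithms have oracle access to values, derivatives and integrals. The \emph{nonatomic price of anarchy} $\gamma(\cC)$ is the least $\gamma\ge1$ such that
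\begin{equation}\label{eq:pigou}
z\,c(z)\le\gamma\cdot\bigl(y\,c(y)+(z-y)\,c(z)\bigr)\qquad\text{for all }c\in\cC\text{ and }0\le y\le z,
\end{equation}
and $\gamma(\cC)=\infty$ if there is none. For polynomials of degree at most $p$, its value is~\cite{Rough}
\[ \gamma_p=\bigl(1-p\,(p+1)^{-(p+1)/p}\bigr)^{-1}=(1+o(1))\,\frac{p}{\ln p}. \]
We write $\log$ for the binary logarithm.

\paragraph{Pure-Circuit.}
An instance consists of nodes and gates. The nodes of a gate are distinct. Every node is an output of exactly one gate and an input of exactly one gate. A solution gives every node a value in $\{0,1,\bot\}$ such that the following hold.
\begin{itemize}
\item NOT, with input $u$ and output $v$: if $u\in\{0,1\}$, then $v=1-u$.
\item NOR, with inputs $u,v$ and output $w$: if $u=v=0$, then $w=1$. If $u=1$ or $v=1$, then $w=0$.
\item PURIFY, with input $u$ and outputs $v,w$: at least one of $v,w$ is in $\{0,1\}$. If $u\in\{0,1\}$, then $v=w=u$.
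\end{itemize}
Finding a solution is PPAD-complete~\cite[Corollary 2.3]{DFHM}.

\begin{definition}[$\alpha$-hardness]
A class of games is \emph{$\alpha$-hard} if there is a constant $\epsilon>0$ for which computing an $(\alpha,\epsilon)$-equilibrium in this class is PPAD-hard, even when all cost functions, offsets and demands come from a fixed finite list and every resource can be used by only a bounded number of players.
\end{definition}

\section{Wardrop Flows and Approximate Equilibria}
We first extend~\eqref{eq:pigou} to a player who carries only part of the load of a resource.

\begin{lemma}\label{lem:shift}
Let $\gamma:=\gamma(\cC)<\infty$. For all $c\in\cC$ and $u,v,w\ge0$,
\[ v\,\bigl(c(w+u)-c(w+v)\bigr)\le(1-1/\gamma)\,u\,c(w+u). \]
\end{lemma}
\begin{proof}
If $v\ge u$, the left side is at most zero. Otherwise let $z:=w+u$ and $y:=zv/u$. Then $y\le w+v\le z$, so the left side is at most $\frac uz\,y\,(c(z)-c(y))$. By~\eqref{eq:pigou}, we have $y(c(z)-c(y))\le(1-1/\gamma)\,z\,c(z)$.
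\end{proof}

\begin{theorem}\label{thm:wardrop}
Let $\gamma:=\gamma(\cC)<\infty$. Consider games with costs in $\cC$ and arbitrary offsets, in which linear functions can be optimized over each $\cP_i$ in polynomial time. Let $L\ge1$ bound the functions $c_e$ and $c_e'$ on $[0,D]$, where $D:=\sum_id_i$. Then a $(\gamma,\epsilon)$-equilibrium can be computed in time polynomial in the input size and $\log(L/\epsilon)$.
\end{theorem}
\begin{proof}
Let $\epsilon':=\epsilon/\gamma$ and $\lambda:=\min\{1,\epsilon'/(LmD^2)\}$. With the ellipsoid method~\cite{GLS}, compute a profile $x$ that minimizes the convex function
\[ \Phi(x):=\sum_e\int_0^{x_e}c_e(z)\,dz+\sum_{i,e}\tau_{i,e}x_{i,e} \]
of Beckmann et al.~\cite{BMW} up to an error $\lambda\epsilon'/2$. Fix $i$ and $y_i\in\cP_i$. Replacing $x_i$ by $x_i+\lambda(y_i-x_i)$ increases $\Phi$ by at most
\[ \lambda\sum_e\bigl(c_e(x_e)+\tau_{i,e}\bigr)(y_{i,e}-x_{i,e})+\tfrac12\lambda^2LmD^2. \]
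This quantity is at least $-\lambda\epsilon'/2$, so the sum is at least $-\epsilon'$. With Lemma~\ref{lem:shift} we obtain
\begin{align*}
\pi_i(x)&\le\sum_e\bigl(c_e(x_e)+\tau_{i,e}\bigr)y_{i,e}+\epsilon'\\
&=\pi_i(y_i,x_{-i})+\sum_ey_{i,e}\bigl(c_e(x_e)-c_e(x_e-x_{i,e}+y_{i,e})\bigr)+\epsilon'\\
&\le\pi_i(y_i,x_{-i})+(1-1/\gamma)\,\pi_i(x)+\epsilon'.
\end{align*}
Rearranging gives the claim.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $p$. For network games and for $\cS$-games with rational polynomial costs of degree at most $p$ and arbitrary offsets, a $(\gamma_p+\epsilon,0)$-equilibrium can be computed in time polynomial in the input size and $\log(1/\epsilon)$.
\end{corollary}
\begin{proof}
A player who has a set of identically zero price is assigned to that set and affects nobody. Every strategy of any other player $i$ puts load at least $d_i/m$ on some resource $e$ for which $c_e+\tau_{i,e}$ is not the zero polynomial. The costs of these players are therefore always at least some $\mu>0$ of polynomial encoding length. Apply Theorem~\ref{thm:wardrop} to them with additive error $\epsilon\mu$.
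\end{proof}

\section{Steep Costs and Hardness of Approximation}
The reduction uses a single convex function, of which we need only the following property.

\begin{definition}[Steepness]
Let $\Lambda\ge B\ge2$ be integers and $q>0$. A cost function $c$ is \emph{$(B,\Lambda,q)$-steep} if
\[ c(1-1/B)\le\Lambda^{-q},\qquad c(1)\ge1,\qquad c(1+1/\Lambda)\le3. \]
\end{definition}

In Section~\ref{sec:exchange} we find two configurations in every non-matroid. In Section~\ref{sec:wire} we build from them a gadget called a wire, which we analyze in Section~\ref{sec:conditions}. In Section~\ref{sec:circuit} we assemble wires into a circuit.

\subsection{Exchanges in Non-Matroids}\label{sec:exchange}
Part (A) of the next lemma is the known one-for-two exchange, see Ackermann et al.~\cite{ARV} and Harks and Peis~\cite{HP}. We include its proof.

\begin{lemma}\label{lem:exchange}
Let $\cS$ be a clutter that is not a matroid.
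\begin{enumerate}[(A)]
\item There are $X,Y\in\cS$, $a\in X\setminus Y$ and distinct $b,b'\in Y\setminus X$ such that every $Z\in\cS$ with $Z\subseteq(X\cup Y)-a$ contains $b$ and $b'$.
\item There are $X',Y'\in\cS$ and $g\in Y'\setminus X'$ such that every $Z\in\cS$ with $Z\subseteq(X'\cup Y')-g$ misses an element of $O:=Y'-g$. In particular, $O\neq\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(A) Choose a triple $(X,Y,a)$ that violates the exchange axiom and minimizes $|Y\setminus X|$. For every $Z\in\cS$ with $Z\subseteq(X\cup Y)-a$, the triple $(X,Z,a)$ also violates the axiom. Hence $Z\supseteq Y\setminus X$, and we are done if $|Y\setminus X|\ge2$. Otherwise $Y\setminus X=\{y\}$. Then $Y$ is a proper subset of $X-a+y$, so $|X\setminus Y|\ge2$. The only member of $\cS$ inside $(X\cup Y)-y$ is $X$. Thus the claim holds with $X$ and $Y$ interchanged and $y$ in the role of $a$.

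(B) Suppose that for all $X',Y'\in\cS$ and $g\in Y'\setminus X'$ there is $Z\in\cS$ with $Y'-g\subseteq Z\subseteq(X'\cup Y')-g$. Consider such a set $Z$. As $\cS$ is a clutter, there is $w\in Z\setminus Y'$. Applying the assumption to $(Y',Z,w)$ gives $Z'\in\cS$ with $Z-w\subseteq Z'\subseteq Z-w+g$. Since $Z'$ is not a proper subset of $Z$, we have $Z'=Z-w+g\supseteq Y'$, and hence $Z'=Y'$. So $Z=Y'-g+w$ with $w\in X'\setminus Y'$. This is the exchange axiom, a contradiction. Finally, the choice $Z=X'$ in (B) shows $O\ne\emptyset$.
\end{proof}

\subsection{Construction of a Wire}\label{sec:wire}
Fix a non-matroid clutter $\cS$ on $r\ge3$ elements and the objects of Lemma~\ref{lem:exchange}, and let $k:=|O|\le r$. Fix $\alpha\ge1$ and put $\beta:=2\alpha$. Let $c$ be $(B,\Lambda,q)$-steep, where
\begin{equation}\label{eq:B}
\Lambda\ge B\ge1000\,r\alpha=500\,r\beta .
\end{equation}
We describe two versions of the construction at once. Version (a) assumes $q\ge51\log B$ and has common costs. Version (b) assumes $q\ge9$ and uses offsets.

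\paragraph{Parameters.}
Let $J:=\lceil12\log\Lambda\rceil$ and $T:=2J+1\le25\log\Lambda$. For $t=0,\dots,T$ define
\begin{align*}
\text{(a)}\qquad&\eta:=\Lambda^{-9}B^{-2T}, &&\varphi_t:=B^{2t}\eta;\\
\text{(b)}\qquad&\eta:=\Lambda^{-9}, &&\varphi_t:=\eta\ \text{ for odd $t$},\qquad\varphi_t:=B^2\eta\ \text{ for even $t$}.
\end{align*}
Since $B^{2T}\le\Lambda^{50\log B}$ and $\log B\ge9$, both versions satisfy
\begin{equation}\label{eq:eta}
c(1-1/B)\le\eta\le\varphi_t\le\Lambda^{-7}\qquad\text{and}\qquad\varphi_T=\Lambda^{-9}.
\end{equation}
By uniform continuity, there is $\delta\in(0,1/\Lambda]$ with
\begin{equation}\label{eq:delta}
c(z+\delta)\le c(z)+\eta\qquad\text{for all }z\in[0,1].
\end{equation}
Let $M\ge2\Lambda/\delta$ be a multiple of four. Put $\sigma_t:=(3M/4)^{t-1}$ for $t\ge1$, so that $\sigma_1=1$ and $12\sigma_{t+1}=9M\sigma_t$. A further large constant $W$ is chosen below.

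\paragraph{Resources.}
The shared resources lie in \emph{layers} $0,\dots,T$. A resource $e$ in layer $t$ has the cost function
\[ c_e(z):=h_t\bigl(c(z/\kappa_t)+\varphi_t\bigr), \]
with the following values.
\begin{center}
\begin{tabular}{c|ccc}
 & $t=0$ & $1\le t<T$ & $t=T$\\\hline
$h_t$ & $B$ & $2^t$ & $2^T$\\
$\kappa_t$ & $14\Lambda$ & $B\sigma_t$ & $12\sigma_T$
\end{tabular}
\end{center}
We call $e$ \emph{saturated} if $x_e\ge\kappa_t$. In that case $c_e(x_e)\ge h_t$. Resources in layer $T$ are \emph{sensors}, and resources in layer $1$ are \emph{leaves}. All other resources of the game are \emph{private}: they belong to a single player and have constant cost. A private resource of cost $W$ is a \emph{barrier}.

\paragraph{Players.}
We embed $\cS$ in two ways, and we identify sets with their images.

A \emph{pusher in layer $t$} has an \emph{input} in layer $t$ and one or two \emph{outputs} in layer $t+1$. The element $a$ is mapped to the input, $b$ to the first output, and $b'$ to the second output if there is one. The other elements of $X\cup Y$ are mapped to private resources of cost $0$, and the elements outside $X\cup Y$ to barriers. Pushers in even layers will have one output. In version (b), each of them has offset $h_{t+1}$ on her output. There are no other offsets.

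An \emph{inverter with threshold $\theta$} maps $g$ to a sensor and $O$ to $k$ resources in layer $0$. The elements of $X'\setminus Y'$ are mapped to private resources of cost $\theta h_T$, and the elements outside $X'\cup Y'$ to barriers.

\paragraph{Wires.}
Let $s\ne s'$ be sensors and $\theta\in\{\Lambda^{-2},\Lambda^{-6}\}$. A \emph{wire from $s$ to $s'$ with threshold $\theta$} is built from new resources and players, starting with $s'$ as its only resource in layer $T$.
\begin{enumerate}
\item For $t=T-2,T-4,\dots,1$ and every resource $e$ of the wire in layer $t+2$, do the following. Create $M$ resources in layer $t+1$. Each is the input of one pusher, whose only output is $e$. Group these resources into $M/2$ pairs. For every pair $\{f,f'\}$, create $M$ resources in layer $t$. Each is the input of one pusher, whose outputs are $f$ and $f'$.

We call each of these pushers the \emph{owner} of her input. An owner in layer $j\ge2$ has demand $(B-2)\sigma_j$. The owner of a leaf has demand $B-2-13(k-1)$.
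\item For every leaf $f$, create $k$ resources in layer $0$. Each is the input of $M$ pushers, called \emph{relays}, with output $f$ and demand $13/M$.
\item For every leaf $f$, create $M$ inverters with threshold $\theta$ and demand $(14\Lambda+1)/M$. They map $g$ to $s$, and $O$ to the $k$ resources created for $f$.
\end{enumerate}
Every resource of the wire in a layer $t\ge2$ is an output of exactly $M$ owners of the wire.

We consider games that consist of sensors and wires, with at most two wires starting and at most two wires ending at each sensor. In such games, the cost of a strategy that avoids barriers is at most a constant $K$, whatever the other players do. This constant depends neither on $W$ nor on the number of sensors. We fix an integer $W\ge\max\{h_T,\alpha K+1\}$ and set $\epsilon:=\eta/M$. Note that $W\ge h_T\ge\Lambda^{24}\ge B$.

\subsection{Equilibrium Conditions in a Wire}\label{sec:conditions}
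We start with four estimates that do not use the equilibrium condition.

\begin{lemma}\label{lem:basic}
The following hold in every profile.
\begin{enumerate}[(i)]
\item For a pusher in layer $t$, every set containing an output has price at least $h_{t+1}B^2\varphi_t$.
\item If no output of a pusher in layer $t$ is saturated, then after any deviation of this pusher her set $Y$ has price at most $8h_{t+1}$.
\item The $k$ resources in layer $0$ that belong to a leaf have total price at most $\Lambda^{-9}h_T$.
\item The inverters of a wire have total demand at most $\sigma_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\varphi_{t+1}=B^2\varphi_t$, except for even $t$ in version (b). In that case the offset is $h_{t+1}$, and $B^2\varphi_t\le1$.

(ii) The demand of the pusher is at most $\delta\kappa_{t+1}$. For an owner this follows from $\kappa_{t+1}\ge9M\sigma_t$ and $B/(9M)\le\delta$, and for a relay from $13/(MB)\le\delta$. After the deviation, each output therefore costs at most $h_{t+1}(c(1+1/\Lambda)+1)\le4h_{t+1}$. The pusher pays for two outputs, or for one output and an offset of at most $h_{t+1}$.

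(iii) The load of such a resource is at most $14\Lambda+1+13=(1+1/\Lambda)\kappa_0$. Hence the total price is at most $4kB\le\Lambda^2\le\Lambda^{-9}h_T$.

(iv) The wire has $(M^2/2)^J=(8/9)^J\sigma_T$ leaves, and the inverters of a leaf have total demand at most $15\Lambda$. From $(9/8)^{12}>4$ we get $(9/8)^J\ge\Lambda^2\ge15\Lambda$.
\end{proof}

For the rest of this section, let $x$ be an $(\alpha,\epsilon)$-equilibrium. For every player we fix a distribution of her demand over her sets that induces $x_i$. If player $i$ has a deviation of cost at most $C$, where $C\ge\epsilon$, then $\pi_i(x)\le\beta C$. All demands are at least $1/M$, so we obtain the following rule.
\begin{quote}
$(*)$ Suppose that a player has a set whose price would be at most $P$ if she moved her whole demand to it, where $P\ge\eta$. Then at most a fraction $\beta P/Q$ of her demand is on sets whose current price is at least $Q$.
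\end{quote}
Moreover, by the choice of $W$, every player sends at most one unit through sets that contain a barrier.

Fix a wire from $s$ to $s'$ with threshold $\theta$, and write $P_s:=c_s(x_s)/h_T$. Let $e$ be a resource of the wire in layer $t\ge1$, and let $I_e$ be the load put on $e$ by those pushers of the wire that have $e$ as an output. We define the \emph{excess} of $e$ by
\[ \xi_e:=I_e/\sigma_t\quad\text{if }t\ge2,\qquad\xi_e:=I_e-13(k-1)\quad\text{if }t=1. \]
If $t<T$ and $i$ is the owner of $e$, we define the \emph{relief} $u_e:=(d_i-x_{i,e})/\sigma_t$. Then
\begin{equation}\label{eq:balance}
x_e/\sigma_t=B-2+\xi_e-u_e .
\end{equation}

The next lemma shows that an expensive sensor switches its outgoing wires off.

\begin{lemma}\label{lem:off}
If $P_s\ge\Lambda^2\theta$, then the wire puts load at most $\sigma_T$ on $s'$.
\end{lemma}
\begin{proof}
We prove by induction on $t\ge1$ that $\xi_e\le1$ for all resources $e$ of the wire in layer $t$.

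Let $f$ be a leaf and consider its inverters. By Lemma~\ref{lem:basic}(iii), the set $X'$ always has price at most $((r-1)\theta+\Lambda^{-9})h_T\le r\theta h_T$. Every set containing $s$ or a barrier has price at least $\Lambda^2\theta h_T$. By $(*)$, the inverters of $f$ together send at most $15\Lambda\cdot\beta r/\Lambda^2\le1$ through such sets. By Lemma~\ref{lem:exchange}(B), at least $14\Lambda$ units are therefore on sets that miss one of the $k$ resources in layer $0$. One of these resources is missed by at least $14\Lambda/k$ units. Whatever its relays do, its load is at most
\[ (1+1/\Lambda-1/k)\,\kappa_0\le(1-1/B)\,\kappa_0 . \]
For these relays the set $X$ has price at most $B(\eta+\varphi_0)\le2B\varphi_0$, also after a deviation. Sets containing $f$ have price at least $2B^2\varphi_0$ by Lemma~\ref{lem:basic}(i). By $(*)$, these relays put at most $13\beta/B\le1$ on $f$. The other relays of $f$ have total demand $13(k-1)$. Hence $\xi_f\le1$.

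Now let $e$ be in layer $t$, with $1\le t<T$ and $\xi_e\le1$. If its owner moves her whole demand to $X$, then by~\eqref{eq:balance} the load of $e$ is at most $(B-1)\sigma_t$. The price of $X$ is then at most $h_t(\eta+\varphi_t)\le h_{t+1}\varphi_t$. By Lemma~\ref{lem:basic}(i) and $(*)$, she puts at most $B\sigma_t\cdot\beta/B^2\le\sigma_t/2$ on each output. Thus every resource in layer $t+1$ receives at most $M\sigma_t/2\le\sigma_{t+1}$ from the owners in layer $t$.
\end{proof}

The following lemma is the only place where we use that a player can lower the price she pays. It says that an owner cannot leave her resource saturated while moving only little load away, although her outputs are on a higher price level.

\begin{lemma}\label{lem:owner}
Let $e$ be a resource in layer $t$, with $1\le t<T$. If $u_e<19$ and no output of the owner of $e$ is saturated, then $e$ is not saturated.
\end{lemma}
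\begin{proof}
We measure loads in multiples of $\sigma_t$ and prices in multiples of $h_t$. Suppose that $e$ has load $z\ge B$, and put $w:=z-B+1\ge1$. By convexity and~\eqref{eq:eta},
\[ c(z/B)\ge c(1)+(z-B)\bigl(c(1)-c(1-1/B)\bigr)\ge1+\frac{w-1}{2}\ge\frac w2 . \]
The load $y$ of the owner on $e$ satisfies $y\ge B-2-13(k-1)-19\ge B/2$. Her cost is therefore at least $Bw/4$.

Let her deviate by sending $\max\{y-w,0\}$ through $X$ and the rest of her demand through $Y$. Afterwards, either she does not use $e$, or $e$ has load exactly $B-1$. So she pays at most $B(\eta+\varphi_t)\le1$ for $X$. The amount on $Y$ is at most $u_e+w\le20w$, and its price is at most $16$ by Lemma~\ref{lem:basic}(ii). The deviation costs at most $321w$. It follows that $Bw/4\le321\beta w$, that is, $B\le1284\beta$. This contradicts~\eqref{eq:B}, because $r\ge3$.
\end{proof}

We can now show that a cheap sensor switches its outgoing wires on.

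\begin{lemma}\label{lem:on}
If $P_s\le\Lambda^{-2}\theta$, then $s'$ is saturated.
\end{lemma}
\begin{proof}
Call a resource $e$ of the wire in an odd layer \emph{deficient} if it is not saturated and $\xi_e<12$. If $s'$ is not saturated, then it is deficient, as $\kappa_T=12\sigma_T$. It therefore suffices to prove the following two claims.

\emph{Claim 1: No leaf is deficient.} Let $f$ be a leaf that is not saturated. Since $P_s<1$, the sensor $s$ is not saturated. An inverter has demand at most $15\Lambda/M\le\delta\kappa_T$. By~\eqref{eq:delta} and Lemma~\ref{lem:basic}(iii), the price of her set $Y'$ after any deviation of hers is at most
\[ (P_s+\eta+\Lambda^{-9})\,h_T\le2\Lambda^{-2}\theta h_T, \]
where we used $\eta\le\Lambda^{-9}$ and $\theta\ge\Lambda^{-6}$. Every other set of hers has an element outside $Y'$, and so has price at least $\theta h_T$. By $(*)$, the inverters of $f$ together send at most $15\Lambda\cdot2\beta/\Lambda^2\le1$ through other sets. Hence all $k$ resources in layer $0$ that belong to $f$ are saturated.

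Consider a relay of $f$. By Lemma~\ref{lem:exchange}(A), every set that avoids $f$ contains her input or a barrier, and thus has price at least $B$. By Lemma~\ref{lem:basic}(ii), the set $Y$ has price at most $16$ after any deviation of hers. By $(*)$, at most $13k\cdot16\beta/B\le1$ of the total demand $13k$ of these relays avoids $f$. So $\xi_f\ge12$.

\emph{Claim 2: If $t\ge1$ is odd and layer $t+2$ contains a deficient resource $e$, then so does layer $t$.} Suppose that an owner in layer $j$ puts load $v\sigma_j$ on one of her outputs. Each of her sets that avoids her input contains this output or a barrier. She sends at most $1\le\sigma_j$ through barriers, so her relief is at most $v+1$.

The $M$ owners with output $e$ put less than $12\sigma_{t+2}=9M\sigma_{t+1}$ on it. Hence there is a pair $\{f,f'\}$ whose two owners together put less than $18\sigma_{t+1}$ on $e$. We may assume that the owner of $f$ puts less than $9\sigma_{t+1}$ on $e$. Then $u_f<10$ and $u_{f'}<19$. By Lemma~\ref{lem:owner}, neither $f$ nor $f'$ is saturated. From~\eqref{eq:balance} we get $\xi_f<u_f+2<12$.

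Thus the $M$ owners with outputs $f,f'$ put less than $12\sigma_{t+1}=9M\sigma_t$ on $f$. One of them puts less than $9\sigma_t$ on $f$, so her input $e'$ has $u_{e'}<10$. By Lemma~\ref{lem:owner}, $e'$ is not saturated, and~\eqref{eq:balance} gives $\xi_{e'}<12$.
\end{proof}

\subsection{Circuits and Approximate Equilibria}\label{sec:circuit}

\begin{theorem}\label{thm:main}
Let $\cS$ be a non-matroid clutter on $r$ elements, let $\alpha\ge1$, and let $c$ be $(B,\Lambda,q)$-steep with $B\ge1000\,r\alpha$. Consider the $\cS$-games whose cost functions have the form $a_1c(a_2z)+a_0$ with rational $a_0,a_1\ge0$ and $a_2>0$.
\begin{enumerate}[(a)]
\item If $q\ge51\log B$, then these games are $\alpha$-hard with common costs.
\item If $q\ge9$, then these games are $\alpha$-hard when offsets are allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the corresponding version of the wire. Given an instance of \textsc{Pure-Circuit}, create a sensor for every node, and add wires as follows.
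\begin{itemize}
\item For a NOT or NOR gate, add a wire with threshold $\Lambda^{-2}$ from each input to the output.
\item For a PURIFY gate with input $u$ and outputs $v,w$, create an additional sensor $u'$. Add wires with threshold $\Lambda^{-2}$ from $u$ to $u'$ and from $u'$ to $v$, and a wire with threshold $\Lambda^{-6}$ from $u'$ to $w$.
\end{itemize}
At most two wires start and at most two wires end at each sensor. The wires and $\epsilon$ do not depend on the instance. So the game has linear size, its data come from a fixed finite list, and each resource has a bounded number of users.

Let $x$ be an $(\alpha,\epsilon)$-equilibrium. Give a sensor $s$ the value $0$ if $x_s\ge12\sigma_T$, the value $1$ if $x_s\le4\sigma_T$, and the value $\bot$ otherwise. Say that a wire starting at $s$ is \emph{off} if $P_s\ge\Lambda^2\theta$, and \emph{on} if $P_s\le\Lambda^{-2}\theta$. We have four implications.
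\begin{enumerate}
\item If $s$ has value $0$, then $P_s\ge1$, so all wires starting at $s$ are off.
\item If $s$ has value $1$, then $P_s\le c(1/3)+\varphi_T\le2\Lambda^{-9}\le\Lambda^{-8}$, so all wires starting at $s$ are on.
\item If some wire ending at $s$ is on, then $s$ has value $0$ by Lemma~\ref{lem:on}.
\item If all wires ending at $s$ are off, then $s$ has value $1$. Indeed, by Lemma~\ref{lem:off} and Lemma~\ref{lem:basic}(iv), each of the at most four wires at $s$ puts load at most $\sigma_T$ on it.
\end{enumerate}
Hence all NOT and NOR gates are satisfied, and a PURIFY gate copies an input in $\{0,1\}$ to both outputs. It remains to show that a PURIFY gate always has an output in $\{0,1\}$. If $P_{u'}\le\Lambda^{-4}$, then the wire to $v$ is on, and $v$ has value $0$. Otherwise the wire to $w$ is off, and $w$ has value $1$. Thus the values solve the instance.
\end{proof}

\begin{corollary}\label{cor:poly}
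Let $\cS$ be a non-matroid clutter on $r$ elements, and consider $\cS$-games with costs $a_1z^p+a_0$. For all sufficiently large $p$, they are $\alpha$-hard
\begin{enumerate}[(a)]
\item with common costs, for $\alpha=\frac1{1000r}\bigl\lfloor\frac{p}{51\log p\,\ln p}\bigr\rfloor$;
\item with offsets, for $\alpha=\frac1{1000r}\bigl\lfloor\frac{p}{9\ln p}\bigr\rfloor$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $(1+1/p)^p<3$ and $(1-1/B)^p\le\exp(-p/B)$. Hence $z^p$ is $(B,p,q)$-steep for $B=\lfloor p/(q\ln p)\rfloor$. Apply Theorem~\ref{thm:main} with $q=51\log p$ and with $q=9$.
\end{proof}

By Corollary~\ref{cor:upper}, for fixed $\cS$ the bound (b) is tight up to a constant factor, and the bound (a) is tight up to a factor $O(\log p)$.

\section{General Convex Costs}
An unbounded price of anarchy means that some cost functions fall sharply when the load decreases slightly. Steepness also requires that they do not rise too quickly just afterwards. The next lemma finds a point with both properties.

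\begin{lemma}\label{lem:steep}
Let $\cC$ be a cost class with $\gamma(\cC)=\infty$. For all integers $B\ge2$ and $q\ge1$, there is an integer $\Lambda\ge B$ such that $\cC$ contains a $(B,\Lambda,q)$-steep function.
\end{lemma}
\begin{proof}
Let $\Lambda_0:=8qB$ and $\nu:=\Lambda_0^{-q}/4\le1/(2B)$. There are $c\in\cC$ and $0\le y\le z_0$ with
\[ y\,c(y)+(z_0-y)\,c(z_0)<\nu\,z_0\,c(z_0). \]
By continuity we may take $z_0$ rational. The inequality implies $c(z_0)>0$ and $y>(1-\nu)z_0\ge z_0/2$, and then $c(y)\le2\nu\,c(z_0)$. Therefore
\begin{equation}\label{eq:drop}
c\bigl((1-\tfrac1{2B})z_0\bigr)\le\tfrac12\Lambda_0^{-q}\,c(z_0).
\end{equation}
For $j\ge0$ define $\Lambda_j:=2^{\lfloor j/q\rfloor}\Lambda_0$ and $z_{j+1}:=(1+1/\Lambda_j)z_j$. Since $\sum_j1/\Lambda_j=1/(4B)$, all $z_j$ are at most $(1+\frac1{2B})z_0$. So the values $c(z_j)$ are bounded, and there is a first index $j$ with $c(z_{j+1})\le2c(z_j)$. For this index we have $c(z_j)\ge2^jc(z_0)$ and $(1-\frac1B)z_j\le(1-\frac1{2B})z_0$. By~\eqref{eq:drop},
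\[ c\bigl((1-\tfrac1B)z_j\bigr)\le\tfrac12\,2^{-j}\Lambda_0^{-q}\,c(z_j)\le\tfrac12\Lambda_j^{-q}\,c(z_j). \]
Choose a rational $a_1$ with $1\le a_1c(z_j)\le3/2$. Then $z\mapsto a_1c(z_jz)$ belongs to $\cC$ and is $(B,\Lambda_j,q)$-steep.
\end{proof}

\begin{theorem}\label{thm:class}
Let $\cS$ be a clutter and $\cC$ a cost class. Consider the $\cS$-games with common costs from $\cC$.
\begin{enumerate}[(i)]
\item If $\cS$ is a matroid, a $(1,\epsilon)$-equilibrium can be computed in pseudo-polynomial time~\cite{HT18}.
\item If $\gamma(\cC)<\infty$, a $(\gamma(\cC),\epsilon)$-equilibrium can be computed in polynomial time.
\item If neither condition holds, the games are $\alpha$-hard for every $\alpha\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (i), $\cP_i$ is the base polytope of the polymatroid whose rank function is $d_i$ times the matroid rank. Harks and Timmermans~\cite[Section 3.2]{HT18} compute a $(1,\epsilon)$-equilibrium of such a game in time polynomial in $|N|$, $m$, $1/\epsilon$, the demands, a common denominator of the rank values, and a Lipschitz constant of the costs and their derivatives. Case (ii) is Theorem~\ref{thm:wardrop}. In case (iii), apply Lemma~\ref{lem:steep} with $B=\lceil1000\,r\alpha\rceil$ and $q=\lceil51\log B\rceil$, where $r$ is the size of the ground set of $\cS$. Then use Theorem~\ref{thm:main}(a).
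\end{proof}

\section{Network Games}
Finally, we turn to routing. For the clutter $\cS_0$, the offsets of version (b) can be replaced by private resources. The resulting game embeds into a network without creating new paths. This gives the tight bound for common costs.

\begin{theorem}\label{thm:network}
Consider multi-commodity network games with common polynomial costs of degree at most $p$ and non-negative rational coefficients.
\begin{enumerate}[(i)]
\item For every $\epsilon>0$, a $(\gamma_p+\epsilon,0)$-equilibrium can be computed in polynomial time, where $\gamma_p=(1+o(1))\,p/\ln p$.
\item For all sufficiently large $p$, these games are $\alpha$-hard for $\alpha=\frac1{3000}\bigl\lfloor\frac p{9\ln p}\bigr\rfloor$. This holds even if the network is acyclic, every player has exactly two paths, and all costs have the form $a_1z^p+a_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Corollary~\ref{cor:upper}. For part (ii), take the games of Corollary~\ref{cor:poly}(b) for $\cS_0$, with $X=X'=\{a\}$, $Y=Y'=\{b,b'\}$ and $g=b$. There are no barriers. Every player has a \emph{single} resource and a \emph{pair} of resources as her two sets. The pair of a pusher in an even layer $t$ consists of her output and a private resource of cost $0$. We remove her offset and give this private resource the cost $h_{t+1}$. No $\pi_i$ changes, and the game now has common costs.

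There are three kinds of pairs:
\begin{itemize}
\item a sensor and a resource in layer $0$;
\item a resource in an odd layer and a private resource;
\item a pair $\{f,f'\}$ from step 1 of the construction, which lies in an even layer $t\ge2$.
\end{itemize}
In the first two kinds, we call the resource in the odd layer \emph{first} and the other one \emph{second}. In each pair of the third kind, we fix an arbitrary order. No resource is first in one pair and second in another.

Represent every resource by an arc with its own two end nodes, and give every player her own source and sink. Add the following arcs of cost $0$. For each pair, join the head of its first resource to the tail of its second resource. For each player, join her source to the tails of her single and her first resource, and join the heads of her single and her second resource to her sink. The network is acyclic. The resources on any path from a source to a sink are either one resource or the pair of some player.

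Consequently, a third path of a player could arise only if her single resource formed a pair with one of her other two resources. The single resource of an inverter is private and belongs to no pair. The single resource of a pusher lies in some layer $t$, and her other resources lie in layer $t+1$ or are private. No pair meets two consecutive layers, since $T\ge3$. Her private resource is paired only with her output. So every player has exactly her two intended paths, and the network game has the same $(\alpha,\epsilon)$-equilibria as the original game.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ARV} H.~Ackermann, H.~R\"oglin, and B.~V\"ocking. Pure Nash equilibria in player-specific and weighted congestion games. \emph{Theoret. Comput. Sci.}, 410(17), 2009.
\bibitem{BMW} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
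\bibitem{BL} U.~Bhaskar and P.~R. Lolakapuri. Equilibrium computation in atomic splittable routing games. In \emph{Proc. ESA}, 2018. arXiv:1804.10044.
\bibitem{CFGS} I.~Caragiannis, A.~Fanelli, N.~Gravin, and A.~Skopalik. Approximate pure Nash equilibria in weighted congestion games: Existence, efficient computation, and structure. \emph{ACM Trans. Econ. Comput.}, 3(1), 2015.
\bibitem{CCS} R.~Cominetti, J.~R. Correa, and N.~E. Stier-Moses. The impact of oligopolistic competition in networks. \emph{Oper. Res.}, 57(6), 2009.
\bibitem{CSS} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses. Selfish routing in capacitated networks. \emph{Math. Oper. Res.}, 29(4), 2004.
\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{Proc. FOCS}, 2022. arXiv:2209.15149.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
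\bibitem{HM} M.~Hajiaghayi and M.~Mahdavi. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.
\bibitem{H26a} T.~Harks. Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684, 2026.
\bibitem{H26b} T.~Harks. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757, 2026.
\bibitem{HKP} T.~Harks, M.~Klimm, and B.~Peis. Sensitivity analysis for convex separable optimization over integral polymatroids. \emph{SIAM J. Optim.}, 28(3), 2018.
\bibitem{HP} T.~Harks and B.~Peis. Resource buying games. \emph{Algorithmica}, 70(3), 2014.
\bibitem{HT18} T.~Harks and V.~Timmermans. Computing equilibria in atomic splittable polymatroid congestion games with convex costs. arXiv:1808.04712, 2018.
\bibitem{HT22} T.~Harks and V.~Timmermans. Equilibrium computation in resource allocation games. \emph{Math. Program.}, 194, 2022.
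\bibitem{KW} M.~Klimm and P.~Warode. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. In \emph{Proc. SODA}, 2020. arXiv:1811.08354.
\bibitem{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33(3), 1965.
\bibitem{Rough} T.~Roughgarden. The price of anarchy is independent of the network topology. \emph{J. Comput. System Sci.}, 67(2), 2003.
\bibitem{SV} A.~Skopalik and B.~V\"ocking. Inapproximability of pure Nash equilibria. In \emph{Proc. STOC}, 2008.
\end{thebibliography}

\end{document}
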